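# Stability of Gradient Descent in Long Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free stability bounds for stochastic gradient descent (SGD) grow polynomially with training time, and they are vacuous for models trained until they memorize. We prove that the instability of test predictions grows only polylogarithmically with time. The result covers the squared loss with any fixed features, including deep ReLU networks with frozen gates, and it extends to very wide smooth networks. Insert $N$ arbitrary examples into the training set in random order, and retrain for $t$ steps after each insertion. The expected total movement of the clipped prediction at any fixed input is at most $\sqrt N$ times a polylogarithmic factor. Hence hypothesis stability, averaged over sample sizes, is $\tilde O(N^{-1/2})$ for polynomial training times, and it still tends to zero for times up to $\exp(N^{1/9})$. No assumption is made on the distribution, dimension, spectrum or label noise. The rate $\sqrt N$ is optimal, and the conclusion can fail with unlimited time or with moving gates.

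## 1 Introduction

Kawaguchi, Kaelbling and Bengio (2017) asked for a theory of generalization that applies to a specified dataset and to models that can memorize it. They listed possible algorithmic instability among the obstacles. They also proposed two tools: guarantees from a validation set, and a two-phase procedure that learns the ReLU gates on part of the data and then freezes them. With frozen gates, a network is linear in its path weights.

It has not been known whether such a model is stable once it is trained long enough to memorize. The bound of Hardt, Recht and Singer (2016) is proportional to the number of epochs. Bounds for ridge regression are polynomial in the inverse ridge parameter (Bousquet and Elisseeff, 2002; Liang and Barber, 2023). Bounds for interpolation are polynomial in a condition number (Rangamani, Rosasco and Poggio, 2020). Yet Gastpar et al. (2024) observe that trained networks appear stable on test inputs, and they show that such stability yields tight generalization bounds.

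We prove that, for the squared loss and frozen gates, this stability is automatic at most sample sizes. Training time, ridge parameter and condition number enter only through their logarithms. Section 3 states the result and its limits, Section 4 applies it to validation, and Section 5 explains the mechanism.

## 2 Background

Let $(z_i,y_i)$, $1\le i\le n$, be any examples with $\|z_i\|\le1$ and $|y_i|\le1$. Here $z_i=z(x_i)$ is a feature vector of any dimension. The examples in $I_0=\{N+1,\dots,n\}$ are always used. This set may be empty, or it may be the data from which the features were learned. For $U\subseteq[N]=\{1,\dots,N\}$, put
$$A_U=\sum_{i\in I_0\cup U}z_iz_i^\top .$$

Training on $U$ means starting from $w_0=0$ and performing
$$w_s=w_{s-1}-\eta_s\sum_{i\in I_0\cup U}\omega_{s,i}\,(z_i^\top w_{s-1}-y_i)\,z_i,\qquad s=1,\dots,t. \tag{1}$$
The step sizes $\eta_s\in[0,1/2]$ follow any deterministic schedule. The batch weights $\omega_s$ are independent random probability vectors on $[n]$ with $\mathbb E\,\omega_{s,i}=1/n$. This covers SGD with replacement, mini-batch SGD and full-batch gradient descent. The same batches are used for every $U$, and absent examples are skipped.

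For $\gamma\in(0,1]$, a *$\gamma$-readout* is a $(1/\gamma)$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ of total variation at most one. Two examples are:

- the loss $(\operatorname{clip}(a)-y)^2/4$, with clipping to $[-1,1]$ and $\gamma=1$;
- the ramp $\min\{1,\max\{0,a/\gamma\}\}$, which is a classification decision with margin $\gamma$.

Order $[N]$ uniformly at random, independently of the batches, and let $S_m$ be the first $m$ indices. For a real-valued prediction $F(U)$, define
$$\mathcal V[F]=\mathbb E\sum_{m=0}^{N-1}\bigl|\varphi(F(S_{m+1}))-\varphi(F(S_m))\bigr| .$$
The trivial bound is $\mathcal V[F]\le N$. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are universal. Matrix norms are spectral unless marked otherwise.

The *uniform stability* approach bounds the effect of one example on the loss at every point, including that example itself. Its growth with training time is unavoidable (Chen, Jin and Yu, 2018).

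The *hypothesis stability* approach bounds the expected effect at an independent test point (Kearns and Ron, 1999). For i.i.d. data, $\mathcal V[F]/N$ gives this quantity averaged over sample sizes. Distribution-free bounds are known for local averaging rules (Rogers and Wagner, 1978; Devroye and Wagner, 1979) and for bagged algorithms (Soloff, Barber and Willett, 2024).

The *random matrix* approach handles high-dimensional least squares under concentration assumptions on the features (Wei, Hu and Steinhardt, 2022; Patil, Wu and Tibshirani, 2024). Such assumptions are hard to verify for learned features.

## 3 Rethinking stability

The results above leave a basic question open.

**Problem.** Is long, unregularized training stable on test inputs without any assumption on the data?

Our main theorem answers it for the squared loss. All proofs are in the appendix.

**Theorem 1.** *Fix any dataset, any training rule (1), any test feature $z$ with $\|z\|\le1$, and any $\gamma$-readout. Let $F(U)=z^\top w_t$ be the prediction after training on $U$. Then*
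$$\mathcal V[F]\le K\sqrt N,\qquad K=C\,\ln^4\!\Bigl(\frac{2nt}{\gamma}\Bigr)\ln^{7/2}(2N).$$

Thus one additional example moves the readout by at most $\epsilon$ in expectation, at all but $K\sqrt N/\epsilon$ of the $N$ sample sizes. The labels may be natural or random, and the test input need not resemble the training inputs. Larger labels, larger test features and a nonzero initialization can be absorbed by shifting and rescaling the readout, at logarithmic cost.

The same method treats explicit regularization and interpolation.

**Theorem 2.** *For the ridge prediction $F(U)=z^\top(\lambda I+A_U)^{-1}\sum_{i\in I_0\cup U}y_iz_i$ with $\lambda>0$ and $\|z\|\le 1$,*
$$\mathcal V[F]\le C\,\ln^{3/2}\!\Bigl(\frac{2n(1+1/\lambda)}{\gamma}\Bigr)\ln^{7/2}(2N)\,\sqrt N .$$
*If the Gram matrix of the $n$ examples has smallest eigenvalue $\sigma>0$, the minimum-norm interpolant satisfies the same bound with $\sigma$ in place of $\lambda$.*

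Theorem 1 also transfers to nearly linear networks in which all layers are trained.

**Corollary 3.** *Let $g(w,x)$ be twice continuously differentiable in $w$. At the training and test inputs, suppose that $g(0,x)=0$, that $\|\nabla g(0,x)\|\le1$, and that $\|\nabla^2g(w,x)\|\le\gamma/(3Nt^3)$ whenever $\|w\|\le t$. Train $g$ on the loss $\frac12(g-y)^2$ with the initialization, steps and batches of (1). Its test prediction $F$ satisfies $\mathcal V[F]\le K\sqrt N+2$.*

For fixed depth and smooth activations in the tangent-kernel parameterization, the Hessian condition holds with high probability at polynomial width (Liu, Zhu and Belkin, 2020).

### 3.1 Consistency of theory

Theorem 1 does not conflict with lower bounds for uniform stability. A memorized example has a large effect on the prediction at its own input. For a fixed test input, however, that effect occurs only when this particular example is inserted.

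Nor does the theorem say that the generalization gap is small, which would be false for random labels. It says that test behavior changes slowly with the data, whether that behavior is good or bad.

### 3.2 Necessity of the assumptions

**Proposition 4.** *For every $N=n$, each of the following occurs for some dataset, with full-batch training and a ramp readout.*

(i) *With $t=1$ and $\gamma=1/(2N)$, we have $\mathcal V[F]\ge c\sqrt N$.*

(ii) *With $\gamma=1$ and all sufficiently large $t$, we have $\mathcal V[F]=N$.*

(iii) *If the trained linear layer feeds into ReLU units with fixed weights but unfrozen gates, then with $\gamma=1$ and $t=\lceil2N^2\ln(4N)\rceil$ we have $\mathcal V[F]\ge N/2$.*

So the power of $N$ in Theorem 1 is optimal, some dependence on time is necessary, and the theorem does not extend to arbitrary ReLU networks.

## 4 Generalization bounds via validation

A validation bound, such as the one in Section 4 of Kawaguchi et al. (2017), concerns a model that has not seen the validation set. Practitioners often retrain on all the data afterwards. Theorem 1 shows that the guarantee survives this step at most sample sizes, provided that the validation set is small.

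Condition on the feature map and on the examples in $I_0$, and let the other $N$ examples be i.i.d. Suppose that the loss $\mathcal L(\cdot,y)$ is a $\gamma$-readout with values in $[0,1]$ for every $y$. Let $f_m$ be the model trained on $S_m$ by (1), and let $\mathcal R[f_m]$ be its expected risk. Let $\widehat{\mathcal R}_{m,k}$ be the average loss of $f_{m-k}$ on the $k$ examples in $S_m\setminus S_{m-k}$.

**Corollary 5.** *For every distribution satisfying the norm bounds and every $1\le k\le N$,*
$$\mathbb E\sum_{m<N}\bigl|\mathcal R[f_{m+1}]-\mathcal R[f_m]\bigr|\le K\sqrt N$$
*and*
$$\frac1N\sum_{m=k}^N\mathbb E\bigl|\mathcal R[f_m]-\widehat{\mathcal R}_{m,k}\bigr|\le\frac1{2\sqrt k}+\frac{kK}{\sqrt N}.$$

The first inequality limits how much a learning curve can oscillate. In the second, $k\approx N^{1/3}$ gives error $\tilde O(N^{-1/6})$ for the risk of the retrained model.

## 5 Direct analyses of long training

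### 5.1 Model description via deep paths

A ReLU network on a directed acyclic graph has output $[\bar x\circ\bar\sigma(x,w_\sigma)]^\top\bar w$. Here $\bar w$ lists the path weights, $\bar x$ lists the input coordinate of each path, and $\bar\sigma$ indicates the active paths (Kawaguchi et al., 2017, Section 5).

Learn $w_\sigma$ from $I_0$ by any method, freeze it, and let $z(x)$ be the rescaled vector $\bar x\circ\bar\sigma(x,w_\sigma)$. Then (1) trains the path weights as free parameters. Training any single layer under frozen gates also has the form (1). Neither the depth nor the number of paths appears in Theorem 1.

### 5.2 Stability via local polynomial degree

A prediction can be very sensitive to small changes in the parameters, so we do not bound those changes. Instead we study the prediction as a function of the bits that record which examples are present. The sign of a low-degree polynomial has few pivotal bits on average, however large its coefficients are.

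Globally, (1) can have very high degree. We show that its approximate degree is small when only weakly correlated examples vary. For disjoint $T,W\subseteq[N]$, let $Z_W$ have columns $z_i$, $i\in W$, and put
$$\Gamma_\lambda(W\mid T)=I+Z_W^\top(\lambda I+A_T)^{-1}Z_W .$$
Call $(T,W)$ *$\chi$-conditioned at $\lambda$* if some positive diagonal matrix $\Delta$ satisfies
$$\chi^{-1}I\preceq\Delta\,\Gamma_\lambda(W\mid T)\,\Delta\preceq I .$$

**Theorem 6.** *Let $\mathcal G$ be a finite nonempty set of positive numbers, and put*
$$B=\sum_{\lambda\in\mathcal G}\ln(1+1/\lambda),\qquad \kappa=8\ln(8|\mathcal G|N^3),\qquad\chi=e\kappa^2 .$$
*Let $F$ be a random set function, independent of the ordering, and let $d\ge1$. Suppose that whenever $(T,W)$ is $\chi$-conditioned at every $\lambda\in\mathcal G$, there is a random polynomial $p$ of degree at most $d$, depending only on the randomness of $F$, with*
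$$\mathbb E\,|F(T\cup V)-p(\mathbf 1_V)|\le\gamma/N\qquad\text{for every }V\subseteq W. \tag{2}$$
*Then $\mathcal V[F]\le C\,d\,\ln^{3/2}(2N)\sqrt{(1+B)N}$.*

*Proof idea.* Give the examples random arrival times in $(0,1]$. The conditional variance of an example decreases as the others arrive, and its logarithm has a bounded total drop. Consider the examples whose variance barely changes near their arrival window. Random sampling, applied to both a covariance matrix and an inverse covariance matrix, shows that these examples are well conditioned. At window length $h$, only a fraction $O((1+B)h)$ of the examples is left over, and we pass them to shorter windows. Each window length then contributes $\tilde O(d\sqrt{(1+B)N})$. See Appendix A3. $\square$

To deduce Theorem 1, we verify (2) successively for resolvents, for products of mean gradient steps, and for SGD.

## 6 Discussions and open problems

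For the squared loss with frozen gates, memorization does not lead to persistent instability within polynomial training time. The result has three limitations. It averages over sample sizes, so it does not certify a particular one. Its logarithmic factors make it numerically loose. Finally, it does not cover joint training of several layers under frozen gates, which is how Kawaguchi et al. implemented their second phase.

**Open Problem 1.** Determine the longest training time for which $\mathcal V[F]=o(N)$ holds on every dataset.

**Open Problem 2.** Find conditions on moving gates that exclude Proposition 4(iii) and hold for networks that learn their features end to end.

## A Appendix: Proofs

### A1 Sensitivity of polynomial thresholds

For a function $f$ on $\{0,1\}^k$, let $\partial_if$ be its value with bit $i$ set to one, minus its value with bit $i$ set to zero.

The next lemma is the asymptotic conjecture of Gotsman and Linial (1994), up to a logarithm. The earlier bound of Kane (2014) depends too strongly on the degree for our purpose. Neither the lemma nor the idea of its proof is ours. We reconstruct an operator argument that we recall from OpenAI (2026), so that nothing below depends on that reference.

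**Lemma 7.** *If $p$ has degree at most $d$, where $d\ge1$, and $f=\mathbf 1\{p>0\}$, then under the uniform distribution*
$$\mathrm{AS}(f):=\sum_i\mathbb E|\partial_if|\le11\,d\sqrt{k\ln(2k)} .$$

*Proof.* Use the cube $\{\pm1\}^k$. Subtract a small constant from $p$ so that it has no zeros and $f$ is unchanged. Let $\mathcal H_j=\{\sqrt{|p|}\,q:\deg q\le j\}\subseteq\mathbb R^{2^k}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal H_j\ominus\mathcal H_{j-1}$, which has dimension $\binom kj$. Put $M=\sum_j(j-k/2)\Pi_j$.

Give the pair of vertices $(x,x')$ the mass $2^{-k}M(x,x')^2$. The total mass is $2^{-k}\operatorname{tr}M^2=k/4$. Let $\mu_l$ be the mass at Hamming distance $l$, and let $\mu_*$ be the mass on the edges across which $f$ changes.

Let $Z_i$ be multiplication by $x_i$. It is symmetric and maps $\mathcal H_j$ into $\mathcal H_{j+1}$, so it is block tridiagonal. With $O=\exp(\mathrm i\pi M/2)$, it follows that
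$$OZ_iO^*-O^*Z_iO=2\mathrm i\,[M,Z_i],$$
and hence $\|[M,Z_i]\|\le1$. The entries of this commutator are $M(x,x')(x_i'-x_i)$. Therefore $|M(x,x')|\le1/2$ on every edge. Summing squared Frobenius norms over $i$ also gives $\sum_ll\mu_l\le k/4=\sum_l\mu_l$, so that $\sum_{l\ge2}\mu_l\le\mu_0$. Splitting the total mass yields
$$k/4\le2\mu_0+\mu_*+(k-\mathrm{AS}(f))/4 .$$
Thus $\mathrm{AS}(f)\le8(\mu_0+\mu_*)$.

Let $H$ be multiplication by $\operatorname{sgn}(p(x))\prod_ix_i$. This multiplier takes equal values at the ends of every edge across which $f$ changes. Hence
$$4(\mu_0+\mu_*)\le2^{-k}\|MH+HM\|_F^2=\sum_{j,l}(j+l-k)^2\,2^{-k}\|\Pi_jH\Pi_l\|_F^2 .$$
Since $H$ is orthogonal, the numbers $2^{-k}\|\Pi_jH\Pi_l\|_F^2$ form the joint law of two Binomial$(k,1/2)$ variables $J$ and $L$. With $X=J+L-k$, we obtain $\mathrm{AS}(f)\le2\,\mathbb EX^2$.

Parity is orthogonal to all polynomials of degree below $k$, so $\Pi_jH\Pi_l=0$ when $j+l+d<k$. Thus $X\ge-d$. As $\mathbb EX=0$, this gives $\mathbb E|X|\le2d$. For $\tau=2\sqrt{k\ln(2k)}$, Hoeffding's inequality applied to $J$ and to $L$ gives $\mathbb P(|X|>\tau)\le k^{-2}$. Therefore $\mathbb EX^2\le2d\tau+1$, which proves the lemma. $\square$

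We use the following consequence. Let $\mathbb E_\theta$ refer to independent Bernoulli$(\theta)$ bits. For every readout $\varphi$,
$$\int_0^1\sum_i\mathbb E_\theta|\partial_i(\varphi\circ p)|\,d\theta\le22\,d\sqrt{k\ln(2k)} . \tag{3}$$
Indeed, $|\partial_i(\varphi\circ p)|\le\int|\varphi'(a)|\,|\partial_i\mathbf 1\{p>a\}|\,da$, so it suffices to treat a threshold function $f$. For $\theta\le1/2$, declare each bit free with probability $2\theta$, make the free bits fair, and set the others to zero. Lemma 7 on the free bits and Jensen's inequality give
$$2\theta\sum_i\mathbb E_\theta|\partial_if|\le11d\sqrt{2\theta k\ln(2k)} .$$
The case $\theta\ge1/2$ is symmetric, and integration gives (3).

### A2 Conditioning on a random half

For a positive definite matrix $Q$, write $Q(P_1\mid P_2)=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ for the Schur complement. The next lemma is a form of the standard Nyström sampling bound (see Bach, 2013).

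**Lemma 8.** *Split the $k$ indices of $Q$ into $P_1$ and $P_2$ by independent fair coins. With probability at least $1-ke^{-\kappa/8}$,*
$$Q(P_1\mid P_2)\preceq\kappa\operatorname{diag}(Q_{ii})_{i\in P_1}.$$

*Proof.* After diagonal scaling, $Q$ is the Gram matrix of unit vectors $g_i\in\mathbb R^k$. Put
$$\Sigma_j=\sum_{i\in P_j}g_ig_i^\top,\qquad \Sigma=\Sigma_1+\Sigma_2,\qquad Y_i=(\Sigma+\kappa I)^{-1/2}g_ig_i^\top(\Sigma+\kappa I)^{-1/2}.$$
The $Y_i$ do not depend on the split, and $\sum_iY_i^2\preceq\kappa^{-1}I$. For independent fair signs $\varepsilon_i$, Tropp (2012, Theorem 1.2) gives
$$\mathbb P\Bigl(\lambda_{\max}\bigl(\textstyle\sum_i\varepsilon_iY_i\bigr)\ge a\Bigr)\le k\exp\Bigl(-\frac{a^2}{2\|\sum_iY_i^2\|}\Bigr).$$
Taking $a=1/2$, we get $\Sigma_1-\Sigma_2\preceq\frac12(\Sigma+\kappa I)$ with the stated probability.

Let $\Pi$ project onto the orthogonal complement of $\{g_i:i\in P_2\}$. Multiplying by $\Pi$ on both sides gives $\Pi\Sigma_1\Pi\preceq\kappa I$. The Schur complement is the Gram matrix of the vectors $\Pi g_i$, $i\in P_1$, so it has the same norm as $\Pi\Sigma_1\Pi$. $\square$

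### A3 Proof of Theorem 6

Consider a Gaussian vector indexed by $[n]$ with covariance $(\delta_{ij}+z_i^\top z_j/\lambda)_{ij}$. By the Woodbury identity, $\Gamma_\lambda(W\mid T)$ is the covariance of its coordinates in $W$ given those in $I_0\cup T$. It therefore decreases in the semidefinite order as $T$ grows. For a single index, $\Gamma_\lambda(i\mid T)\in[1,1+1/\lambda]$.

**Step 1: levels.** Generate the ordering from independent uniform arrival times $u_i\in(0,1]$. Put $U(u)=\{i:u_i\le u\}$ and
$$\psi_i(u)=\sum_{\lambda\in\mathcal G}\ln\Gamma_\lambda\bigl(i\mid U(u)\setminus\{i\}\bigr).$$
The function $\psi_i$ is nonincreasing, drops by at most $B$ in total, and is independent of $u_i$. Monotone potentials are used similarly in correlation rounding (Raghavendra and Tan, 2012).

For $0\le j\le J=\lceil\log_2N\rceil$, divide $(0,1]$ into intervals $(a,a+h]$ of length $h=2^{-j}$. Let $\mathcal F_j$ record which of these intervals contains each $u_i$. An interval is *interior* if it is neither first nor last. Call $i$ *calm at level $j$* if its interval is interior and
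$$\psi_i(a-h)-\psi_i(a+2h)\le1 .$$
This event is $\mathcal F_j$-measurable. The displayed drops sum to at most $3B$ over all interior intervals. By independence of $\psi_i$ and $u_i$, the probability that $i$ is not calm is at most $(3B+2)h$.

No index is calm at level $0$. For an interval $I$ at level $j\ge1$, let $W_I$ consist of the indices that arrive in $I$ and are calm for the first time at level $j$. This set is $\mathcal F_j$-measurable. Its members are not calm at level $j-1$, so $\mathbb E\sum_I|W_I|\le2h(3B+2)N$. The level has $1/h$ intervals, and Cauchy–Schwarz gives
$$\mathbb E\sum_{I\text{ at level }j}\sqrt{|W_I|}\le\sqrt{2(3B+2)N}. \tag{4}$$
The expected number of indices that are never calm is at most $\min\{N,3B+2\}\le\sqrt{(3B+2)N}$.

**Step 2: calm indices are well conditioned.** Fix $\lambda\in\mathcal G$ and an interior interval $I=(a,a+h]$. Let $P$ be the indices arriving in $I$. Let $P_-$ and $P_+$ be those arriving in its left and right neighbors.

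First condition on $U(a-h)$ and $P_-\cup P$. The split into $P_-$ and $P$ is by fair coins. Lemma 8, applied to $\Gamma_\lambda(P_-\cup P\mid U(a-h))$, gives
$$\Gamma_\lambda(P\mid U(a))\preceq\kappa D,\qquad D=\operatorname{diag}\bigl(\Gamma_\lambda(i\mid U(a-h))\bigr)_{i\in P}. \tag{5}$$

Next condition instead on $U(a)$ and $P\cup P_+$, and put $Q=\Gamma_\lambda(P\cup P_+\mid U(a))^{-1}$. Block inversion gives
$$Q(P\mid P_+)=\Gamma_\lambda(P\mid U(a))^{-1},\qquad Q_{ii}=\Gamma_\lambda\bigl(i\mid U(a+2h)\setminus\{i\}\bigr)^{-1}.$$
Lemma 8, applied to $Q$, now gives
$$\Gamma_\lambda(P\mid U(a))^{-1}\preceq\kappa\operatorname{diag}(Q_{ii})_{i\in P}. \tag{6}$$

Call $I$ *good* if (5) and (6) hold for all $\lambda\in\mathcal G$. This event is $\mathcal F_j$-measurable. There are at most $4N$ intervals over all levels. Hence some interior interval fails to be good with probability at most $8|\mathcal G|N^2e^{-\kappa/8}=1/N$.

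Suppose that $I$ is good, and write $W=W_I$. Calmness gives $Q_{ii}\le e/D_{ii}$ for $i\in W$. Let $T$ be any set with $U(a)\subseteq T\subseteq U(a+h)\setminus W$. Monotonicity and (5) give $\Gamma_\lambda(W\mid T)\preceq\kappa D_{WW}$. Monotonicity, block inversion and (6) give
$$\Gamma_\lambda(W\mid T)^{-1}\preceq\Gamma_\lambda\bigl(W\mid U(a+h)\setminus W\bigr)^{-1}=\bigl[\Gamma_\lambda(P\mid U(a))^{-1}\bigr]_{WW}\preceq e\kappa D_{WW}^{-1}.$$
So $(T,W)$ is $\chi$-conditioned at every $\lambda\in\mathcal G$, with $\Delta=(\kappa D_{WW})^{-1/2}$.

**Step 3: summation.** Charge each increment in $\mathcal V[F]$ to the index that arrives. Condition on $\mathcal F_j$, and let $I=(a,a+h]$ be good. The arrival times within $I$ are independent and uniform. The expected charge to $W=W_I$ is therefore
$$\int_0^1\sum_{i\in W}\mathbb E\bigl|\partial_i(\varphi\circ F)\bigl(U(a+\theta h)\bigr)\bigr|\,d\theta .$$
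For each $\theta$, condition also on $T=U(a+\theta h)\setminus W$. The membership bits of $W$ remain independent Bernoulli$(\theta)$ variables. By Step 2 and (2), we may replace $F$ by a polynomial of degree at most $d$, at a cost of $2/N$ per index.

The polynomial depends on $T$ and on the randomness of $F$, but not on these bits. The proof of (3) gives a bound for each $\theta$ that is uniform over such polynomials. Integrating that bound, the expected charge is at most
$$22d\sqrt{|W|\ln(2N)}+2|W|/N .$$

Sum over intervals using (4), and then over the $J=O(\ln 2N)$ levels. The sets $W_I$ are disjoint, so the approximation costs total at most $2$. Each increment is at most one, so intervals that are not good contribute at most $1$ in expectation. Indices that are never calm contribute at most $\sqrt{(3B+2)N}$. This proves the theorem. $\square$

### A4 Proof of Theorem 2

Put $R_\lambda(U)=\lambda(\lambda I+A_U)^{-1}$. A *matrix polynomial* is a matrix whose entries are polynomials in $b=\mathbf 1_V$.

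**Lemma 9.** *Let $(T,W)$ be $\chi$-conditioned at $\lambda$, and let $0<\epsilon\le1$. Uniformly over $V\subseteq W$, the matrix $R_\lambda(T\cup V)$ is within $\epsilon$ of a matrix polynomial of degree at most $\lceil\chi\ln(\chi/\epsilon)\rceil$.*

*Proof.* Put
$$G=(\lambda I+A_T)^{-1},\qquad Q=\Delta\Gamma_\lambda(W\mid T)\Delta,\qquad Y=\sqrt\lambda\,GZ_W\Delta .$$
Since $\lambda G^2\preceq G$, we have $Y^\top Y\preceq Q\preceq I$. With $D_b=\operatorname{diag}(b)$, the Woodbury identity and the Neumann series for $(Q_{VV})^{-1}$ give
$$R_\lambda(T\cup V)=\lambda G-Y\sum_{l\ge0}D_b\bigl((I-Q)D_b\bigr)^l\,Y^\top .$$
Term $l$ has degree at most $l+1$ and norm at most $(1-1/\chi)^l$. Keeping the terms with $l<L$ leaves an error of at most $\chi e^{-L/\chi}$. $\square$

For Theorem 2, take $\mathcal G=\{\lambda\}$ and $\Lambda=\ln(2n(1+1/\lambda)/\gamma)$. Then $B\le\Lambda$ and $\chi=O(\ln^2 2N)$. The vector $\sum_{i\in I_0\cup T\cup V}y_iz_i$ is affine in $b$ and has norm at most $n$. Lemma 9 with $\epsilon=\gamma\min\{1,\lambda\}/(nN)$ gives (2) with $d=O(\chi\Lambda)$. Theorem 6 yields the first claim.

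For the second claim, every principal submatrix of the Gram matrix has eigenvalues at least $\sigma$. The ridge and minimum-norm solutions therefore differ in norm by at most $\lambda\sqrt n\,\sigma^{-3/2}$. With $\lambda=\gamma(\sigma/n)^{3/2}$, their values of $\mathcal V$ differ by at most $2$. $\square$

### A5 Proof of Theorem 1

Put $\Lambda=\ln(2nt/\gamma)$. We may assume $\Lambda\le N$, since otherwise the claim follows from $\mathcal V[F]\le N$. Take
$$\mathcal G=\{n2^{-j}:0\le j\le\lfloor\log_2t\rfloor\}.$$
Then $B=O(\Lambda^2)$ and $\chi=O(\ln^22N)$. By Theorem 6, it suffices to prove (2) with $d=O(\chi\Lambda^3)$.

Fix a pair $(T,W)$ that is $\chi$-conditioned at every $\lambda\in\mathcal G$, and write $U=T\cup V$. For $0\le r\le s\le t$, define
$$\Phi_{s,r}=\prod_{k=r+1}^s(I-\eta_kA_U/n).$$
The next lemma adapts the approximation of an exponential by a polynomial in one resolvent (Saff, Schönhage and Varga, 1975).

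**Lemma 10.** *Let $q\ge\ln\chi$. Uniformly over $V\subseteq W$, each $\Phi_{s,r}$ is within $3e^{-q}$ of a deterministic matrix polynomial $\tilde\Phi_{s,r}$ of degree $O(\chi q^2)$.*

*Proof.* Let $\tau=\sum_{k=r+1}^s\eta_k/n\le t/(2n)$. Choose the largest $\lambda\in\mathcal G$ with $\lambda\tau\le2q$. The smallest element of $\mathcal G$ qualifies, so this choice exists. Either $\lambda=n$ or $\lambda\tau>q$.

We have $\Phi_{s,r}=g(I-R_\lambda(U))$, where
$$g(\xi)=\prod_{k=r+1}^s\Bigl(1-\frac{\eta_k\lambda}{n}\,\frac{\xi}{1-\xi}\Bigr).$$
An eigenvalue $a\in[0,n]$ of $A_U$ corresponds to $\xi=a/(a+\lambda)$, and at such a point $0\le g(\xi)\le e^{-\tau a}$. If $\xi>1/2$, then $a>\lambda$. In that case $\lambda\ne n$, and so $g(\xi)\le e^{-q}$.

On the complex disc $|\xi|\le7/8$ we have $|g|\le e^{7\lambda\tau}\le e^{14q}$. By Cauchy's estimates, a Taylor polynomial $g_0$ of degree $O(q)$ is within $e^{-q}$ of $g$ on $[0,3/4]$. The absolute values of its coefficients sum to at most $e^{O(q)}$.

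Let $g_1(\xi)=\mathbb P(\mathrm{Binomial}(L,\xi)\le5L/8)$. This polynomial maps $[0,1]$ into $[0,1]$ and has absolute coefficient sum at most $3^L$. By Hoeffding's inequality, it is within $e^{-L/32}$ of one on $[0,1/2]$ and of zero on $[3/4,1]$.

Take $L$ to be a sufficiently large multiple of $q$. Checking the three ranges $[0,1/2]$, $(1/2,3/4]$ and $(3/4,1]$ gives $|g-g_0g_1|\le2e^{-q}$ at every eigenvalue of $I-R_\lambda(U)$.

The polynomial $g_0g_1$ has degree $O(q)$ and absolute coefficient sum at most $e^{O(q)}$. Perturbing its matrix argument by $\epsilon\le1$ therefore changes its value by at most $e^{O(q)}\epsilon$. Substitute the approximation from Lemma 9 with $\epsilon=e^{-Cq}$. $\square$

It remains to handle the sampling noise. We expand SGD around its mean dynamics, as in Bach and Moulines (2013).

**The noise operator is a contraction.** Fix $V$ and put
$$X_s=\eta_s\sum_{i\in I_0\cup U}\omega_{s,i}z_iz_i^\top,\qquad \bar X_s=\eta_sA_U/n,\qquad E_s=\bar X_s-X_s,$$
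$$a_s=\eta_s\sum_{i\in I_0\cup U}\omega_{s,i}y_iz_i .$$
Both $E_s$ and $a_s$ are affine in $b$ and have norm at most $1/2$. Also $\mathbb EE_s=0$ and $0\preceq X_s\preceq I/2$.

Consider square-integrable sequences $v=(v_1,\dots,v_t)$ adapted to the batches, with $v_0=0$. Recursion (1) is equivalent to $w=o+\mathcal Tw$, where
$$o_s=\sum_{r=1}^s\Phi_{s,r}a_r,\qquad(\mathcal Tv)_s=\sum_{r=1}^s\Phi_{s,r}E_rv_{r-1}.$$
Define
$$\|v\|^2=\sum_{s=1}^t\mathbb E\|v_s\|^2,\qquad[v]^2=\sum_{s=1}^t\mathbb E\,v_{s-1}^\top\bar X_sv_{s-1},\qquad\|v\|_*^2=[v]^2+\frac{\|v\|^2}{4t}.$$
Then $\|v\|_*\le\|v\|\le2\sqrt t\,\|v\|_*$.

The vectors $E_rv_{r-1}$ are martingale differences. Since $\mathbb EE_r^2\preceq\mathbb EX_r^2\preceq\bar X_r/2$,
$$\sum_r\mathbb E\|E_rv_{r-1}\|^2\le\tfrac12[v]^2 .$$
All the matrices $\Phi_{s,r}$ and $\bar X_s$ commute, and $0\preceq\Phi_{s,r}\preceq I$. Hence
$$\sum_{s>r}\Phi_{s-1,r}\bar X_s\Phi_{s-1,r}\preceq\sum_{s>r}(\Phi_{s-1,r}-\Phi_{s,r})\preceq I .$$
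Orthogonality of martingale differences now gives $[\mathcal Tv]^2\le\frac12[v]^2$ and $\|\mathcal Tv\|^2\le\frac t2[v]^2$. Therefore
$$\|\mathcal Tv\|_*\le\sqrt{5/8}\,\|v\|_*\le0.8\,\|v\|_* .$$

**Polynomial approximation.** Define $\tilde o$ and $\tilde{\mathcal T}$ by using $\tilde\Phi$ in place of $\Phi$, and put $\epsilon=3e^{-q}$. The triangle and Cauchy–Schwarz inequalities give
$$\|\tilde o-o\|_*\le t^{3/2}\epsilon,\qquad\|(\tilde{\mathcal T}-\mathcal T)v\|_*\le t\epsilon\|v\|\le2t^{3/2}\epsilon\|v\|_* .$$
Take $q$ large enough that $2t^{3/2}\epsilon\le0.1$. Set $v^{(0)}=0$ and $v^{(l+1)}=\tilde o+\tilde{\mathcal T}v^{(l)}$. Since $\|w_s\|\le s/2$, we have $\|w\|_*\le t^{3/2}$, and so
$$\|v^{(l+1)}-w\|_*\le0.9\,\|v^{(l)}-w\|_*+3t^3\epsilon .$$
After $L$ iterations,
$$\mathbb E\,\bigl|z^\top v^{(L)}_t-F(U)\bigr|\le2\sqrt t\,\bigl(0.9^L\,t^{3/2}+30\,t^3\epsilon\bigr).$$
This is at most $\gamma/N$ for suitable $L,q=O(\Lambda)$ that do not depend on $V$.

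For each realization of the batches, $z^\top v^{(L)}_t$ is a polynomial in $b$ of degree $O(L\chi q^2)=O(\chi\Lambda^3)$. This proves (2), and hence the theorem. $\square$

### A6 Proofs of Corollaries 3 and 5

For Corollary 3, put $H=\gamma/(3Nt^3)$ and $z(x)=\nabla g(0,x)$. On the ball $\|w\|\le t$,
$$|g-z^\top w|\le Ht^2/2,\qquad\|\nabla g-z\|\le Ht .$$
The loss gradients of $g$ and of its linearization therefore differ by at most $3Ht^2$.

Each linear update is nonexpansive, and the linear iterate has norm at most $s/2$ after $s$ steps. By induction, the two parameter vectors differ by at most $\frac32Ht^2s\le s/2$, so both remain in the ball. Their final predictions differ by at most $2Ht^3\le\gamma/N$. Theorem 1 gives the claim.

For Corollary 5, condition on the dataset and on an independent test pair $(x,y)$. Apply Theorem 1 with $\varphi=\mathcal L(\cdot,y)$, and then take expectations. Jensen's inequality gives the first bound.

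The $k$ validation examples are independent of $f_{m-k}$, so $\mathbb E|\widehat{\mathcal R}_{m,k}-\mathcal R[f_{m-k}]|\le1/(2\sqrt k)$. Write $\mathcal R[f_m]-\mathcal R[f_{m-k}]$ as a sum of $k$ increments. When we sum over $m$, each increment appears at most $k$ times. This gives the second bound. $\square$

### A7 Proof of Proposition 4

Throughout, use $\eta_s=1/2$, $\omega_{s,i}=1/N$ and the ramp readout.

(i) Let $z=z_i=1$, and draw the labels as independent fair signs. Then $F(S_m)/\gamma$ is a simple random walk. For even $m$, it moves from $0$ to $1$ at the next step with probability at least $c/\sqrt{m+1}$. Summing over $m$ gives the bound on average over the labels, and hence for some fixed labels.

(ii) Use the features $z(x)=(x,x^2,\dots)$, distinct inputs $x_i\in(0,1/5]$, labels $y_i=1$, and the test input $1/2$. The linear models are the functions in the Hardy space $H^2$ that vanish at zero. Put
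$$\mathcal B(x)=\prod_{i\in U}\frac{x_i-x}{1-x_ix}.$$
The function $1-\mathcal B/\mathcal B(0)$ vanishes at zero and interpolates the data. Every model that vanishes on the data has the form $x\mathcal B(x)h(x)$ with $h\in H^2$, and is orthogonal to both $1$ and $\mathcal B$. Thus $1-\mathcal B/\mathcal B(0)$ is the minimum-norm interpolant, to which gradient descent converges. Its test value is
$$1-\prod_{i\in U}\frac{x_i-1/2}{x_i(1-x_i/2)} .$$
Each factor is at most $-3/2$. The value therefore exceeds $1$ when $|U|$ is odd, and is negative when $|U|\ge2$ is even. Also $F(\emptyset)=0$. There are finitely many sets $U$, so for all large $t$ the readout alternates between $0$ and $1$.

(iii) Let the network be $\zeta(w^\top x)$, where $\zeta(a)=a$ for $a\le1$ and $\zeta(a)=\operatorname{dist}(a,2\mathbb Z)$ for $1\le a\le N$. A layer of $O(N)$ ReLU units computes $\zeta$. Use the inputs $e_i/\sqrt N$, the labels $1$, and the test input $(1,\dots,1)/\sqrt N$.

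For $i\in U$, the training pre-activation after $s$ steps is $1-(1-1/(2N^2))^s$, which stays in the linear region of $\zeta$. The other coordinates of $w$ stay zero. At the stated time, the test pre-activation lies in $[\,|U|-1/4,\ |U|\,]$. Every insertion therefore changes the readout by at least $1/2$. $\square$

## References

- Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Chen, Y., Jin, C. and Yu, B. (2018). Stability and convergence trade-off of iterative optimization algorithms. Preprint.
- Devroye, L. and Wagner, T. (1979). Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*.
- Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.
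- Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica*.
- Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Kane, D. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*.
- Kawaguchi, K., Kaelbling, L. P. and Bengio, Y. (2017). Generalization in deep learning. arXiv:1710.05468.
- Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*.
- Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
- Liu, C., Zhu, L. and Belkin, M. (2020). On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*.
- OpenAI (2026). Preprint on the average sensitivity of polynomial threshold functions. Cited from memory.
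- Patil, P., Wu, Y. and Tibshirani, R. (2024). Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rangamani, A., Rosasco, L. and Poggio, T. (2020). For interpolating kernel machines, minimizing the norm of the ERM solution minimizes stability. arXiv:2006.15522.
- Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*.
- Saff, E., Schönhage, A. and Varga, R. (1975). Geometric convergence to $e^{-z}$ by rational functions with real poles. *Numerische Mathematik*.
- Soloff, J., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
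- Wei, A., Hu, W. and Steinhardt, J. (2022). More than a toy: Random matrix models predict how real-world neural representations generalize. *ICML*.
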